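# Testing for informative censoring in self-selected interval data: how many respondents are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract** In surveys with self-selected intervals, a follow-up question splits the stated interval into at most $s$ sub-intervals and asks which of them contains the true value. This is done because the choice of interval may be informative. We determine, up to absolute constants, how many respondents are needed to find out whether it is. We assume that the values lie in $k$ given cells and that the answers are correct. The alternative consists of all laws at total variation distance at least $\varepsilon$ from noninformative censoring, with $k$ sufficiently large and $\varepsilon$ sufficiently small. If the splits may be chosen adaptively, the required sample size has order $k^3/\varepsilon^2$ for $s=2$ and $k^2/(s^{1/2}\varepsilon^2)+k^2/(s^{1/3}\varepsilon^{4/3})$ for $3\le s\le k$. For the uniformly random 2-split and 3-split designs of Angelov and Ekström, the orders are $k^{7/2}/\varepsilon^2$ and $k^{7/2}/(\varepsilon^2\log k)$. We also find the order for the best design that splits independently across respondents.

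**Keywords** Informative interval censoring · Self-selected intervals · Coarsening at random · Minimax testing · Questionnaire design

## 1 Introduction

A person who reports a weekly expense of "80–120 EUR" may be telling us more than that the amount lies between these limits. If people like to leave a margin above the true amount, then 85 EUR is more plausible than 115 EUR, even when the two are equally common in the population. The censoring is then informative, and the estimator of Turnbull (1976) may be biased.

Belyaev and Kriström (2012, 2015) dealt with this by a follow-up question, in which the respondent selects one of the grid cells that make up the stated interval. Angelov and Ekström (2017) made the question easier to ask by offering only two or three sub-intervals, with random points of split. They studied the consistency of estimators of both the distribution of interest and the self-selection mechanism, and left theoretical accuracy open. Their scheme raises the question of how much such a short follow-up can reveal about the mechanism, and in particular whether it can detect that the mechanism is informative.

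Noninformative censoring is an instance of coarsening at random (Heitjan and Rubin 1991). On a finite sample space this assumption cannot be verified from the coarse data alone (Gill et al. 1997); see Cator (2004) and Plass et al. (2017) for related models and assumptions that are testable. Lee and Wolfe (1998) used further follow-up to test independent censoring in a proportional hazards model. Berrett and Samworth (2023) developed optimal tests, based on linear programming, for data missing completely at random. These works do not cover follow-up answers that are themselves censored by design.

The closest results come from the theory of testing discrete distributions. Diakonikolas and Kane (2016) showed that testing independence in a fully observed $a\times b$ table, $a\ge b$, takes of order $\sqrt{ab}/\varepsilon^2+a^{2/3}b^{1/3}/\varepsilon^{4/3}$ observations. Acharya et al. (2020, 2022) proved general lower bounds for testing a simple hypothesis when each observation passes through a restricted channel, and showed that shared randomness matters. Acharya et al. (2021) treated independence testing under local privacy. In our problem the null hypothesis is composite and the table has structural zeros. One coordinate is seen exactly, and the other only through a partition into intervals.

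In this paper, we find the order of the required sample size for every number of sub-intervals, for adaptive and for independent splitting. We also find it for the two uniform designs used in the simulations of Angelov and Ekström (2017). For this task, their 2-split design can be improved by a factor of order $k^{1/2}$ and their 3-split design by a factor of order $k^{3/2}/\log k$, and no further.

The lower bounds combine the perturbation of Paninski (2008), the heavy rows of Diakonikolas and Kane (2016), and information bounds of the kind used by Acharya et al. (2020, 2022). The $\varepsilon^{-2}$ terms of the lower bounds for $s\ge3$ are essentially instances of the latter results. To our knowledge, the $\varepsilon^{-4/3}$ terms under restricted questions and the matching tests are new.

Section 2 defines the designs and Sect. 3 the hypotheses. Section 4 contains the main results and the test. The designs are compared in Sect. 5, and Sect. 6 has some final comments. All proofs are in the Appendix.

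## 2 Sampling scheme

We consider the main stage of the survey and regard the grid $d_0<\dots<d_k$ from the pilot stage as given. We identify the cell $(d_{j-1},d_j]$ with its index $j$. Let $\mathcal U$ be the set of all intervals of consecutive cells, so that $|\mathcal U|\le k^2$.

A respondent whose value lies in cell $X$ answers the first question (Qu1) with an interval $H\in\mathcal U$ containing $X$. In an *$s$-split design*, $H$ is then partitioned into at most $s$ intervals, called *brackets*. At the second question (Qu2), the respondent names the bracket containing $X$. Leaving $H$ unsplit is allowed. We distinguish three kinds of design.

- In an *adaptive* design, the partition may depend on $H$, on all earlier questions and answers, and on auxiliary randomization.
- In an *independent* design, a distribution $\delta_h$ on the partitions of each $h\in\mathcal U$ is fixed in advance. Every respondent who states $h$ receives a fresh draw from $\delta_h$. The designs of Angelov and Ekström (2017) are of this kind.
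- The *uniform* 2-split and 3-split designs are the independent designs in which all partitions of $h$ into exactly two, respectively three, brackets are equally likely. An interval that is too short is split into its cells.

The all-split design of Belyaev and Kriström reveals $X$ and corresponds to $s=k$.

**Remark 1** We assume that Qu2 is always answered. Suppose instead that it is refused with a known probability less than one, independently of everything else. The theorems then hold with constants depending on that probability. Indeed, refusals can be simulated from complete answers. Conversely, one can discard the refusers and, at the same rate, those whose interval was not split.

## 3 Statistical model

The pairs $(H_i,X_i)$ are i.i.d. with law $P(h,j)=\mathrm P(H=h,X=j)$, $j\in h$. We write
$$q_j=\mathrm P(X=j),\qquad w_h=\mathrm P(H=h),\qquad p_{j|h}=\mathrm P(X=j\mid H=h).$$
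For a vector $x$ and a set $A$ of cells, $x(A)=\sum_{j\in A}x_j$.

Censoring is noninformative if $w_{h|j}=\mathrm P(H=h\mid X=j)$ is the same for all $j\in h$. The null hypothesis $\mathcal N$ therefore consists of the laws
$$P(h,j)=c_hq_j\quad(j\in h),\qquad\text{where } c_h\ge0\ \text{ and }\ \sum_{h\ni j}c_h=1\ \text{ for every } j. \tag{1}$$
Both $(c_h)$ and $(q_j)$ are unknown. Summing the constraints over $j$ gives
$$\sum_hc_h|h|=k. \tag{2}$$

Let $d_{\rm TV}(P,\mathcal N)=\inf_{P'\in\mathcal N}\frac12\|P-P'\|_1$. This is the smallest proportion of the population whose pair $(H,X)$ must be changed to make the censoring noninformative.

An *$\varepsilon$-test* is a possibly randomized test that rejects with probability at most $1/3$ for every $P\in\mathcal N$, and at least $2/3$ whenever $d_{\rm TV}(P,\mathcal N)\ge\varepsilon$. We denote by $n_{\rm ad}(s)$, $n_{\rm ind}(s)$ and $n_{\rm unif}(s)$ the smallest sample size for which an $\varepsilon$-test exists under some adaptive, some independent, and the uniform $s$-split design, respectively.

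Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

**Remark 2** Requiring all $q_j>0$ does not change the results. Rejection probabilities are continuous in $P$, so an $\varepsilon$-test for such laws is a $2\varepsilon$-test for all laws.

## 4 Testing

We first state the required sample sizes and then describe a test that attains them.

### 4.1 The required sample sizes

There are absolute constants $k_0$ and $\varepsilon_0>0$ such that the following theorems hold for all $k\ge k_0$ and $0<\varepsilon\le\varepsilon_0$.

**Theorem 1** *For adaptive designs,*
$$n_{\rm ad}(2)\asymp\frac{k^3}{\varepsilon^2},\qquad n_{\rm ad}(s)\asymp\frac{k^2}{s^{1/2}\varepsilon^2}+\frac{k^2}{s^{1/3}\varepsilon^{4/3}}\quad(3\le s\le k).$$

**Theorem 2** *For independent designs,*
$$n_{\rm ind}(2)\asymp\frac{k^{7/2}}{\varepsilon^2},\qquad n_{\rm ind}(s)\asymp\frac{k^{5/2}}{s\,\varepsilon^2}+\frac{k^{7/3}}{s^{2/3}\varepsilon^{4/3}}\quad(3\le s\le k).$$

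**Theorem 3** *For the uniform designs,*
$$n_{\rm unif}(2)\asymp\frac{k^{7/2}}{\varepsilon^2},\qquad n_{\rm unif}(3)\asymp\frac{k^{7/2}}{\varepsilon^2\log k}.$$

### 4.2 The test

We use one of two families of questions, indexed by $t=1,\dots,J$.

*Block questions* are used for $s\ge3$ in Theorems 1 and 2. Divide the cells into $J=\lceil k/(s-2)\rceil\asymp k/s$ blocks $S_t$ of at most $s-2$ consecutive cells. Question $t$ offers each cell of $h\cap S_t$ as a bracket, together with the at most two remaining parts of $h$. Put $u=v_0=kJ$.

*Threshold questions* are used for $s=2$ and in Theorem 3. Here $J=k$, and question $t$ asks whether $X\le t$. Put $u=k^3$ and $v_0=k^4$.

Both uniform designs can imitate a threshold question with uniformly distributed $t$. With probability $(|h|-1)/k$, use one of the actual points of split, chosen at random. Otherwise, draw $t$ uniformly among the values for which $h$ already determines the answer.

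Each of the three theorems states that the sample size has the order of
$$\Phi(v)=\frac{k\sqrt v}{\varepsilon^2}+\Big(\frac{k^4v}{\varepsilon^4}\Big)^{1/3},\qquad
v=\begin{cases}v_0&\text{adaptive designs},\\ Jv_0&\text{independent designs and uniform 2-split},\\ k^5/\log^2k&\text{uniform 3-split}.\end{cases} \tag{3}$$
The first term dominates when $v\ge k^2$. Let $n=\lceil C_0\Phi(v)\rceil$ for a large absolute constant $C_0$, and let $m=\min(n,k^2)$. The test has three steps, each with new respondents.

*Step 1: estimating $q$.* Take a Poisson number of respondents with mean $n$, and ask each a question with uniformly distributed $t$.

For block questions, let $M_j$ count the respondents with $X=j$ whose block $S_t$ contains $j$. Let $\hat q$ be the probability vector proportional to $(1+M_j)$, and set $\omega_h=1$.

For threshold questions, let $\widetilde F(t)$ be $k/n$ times the number of respondents who were asked question $t$ and have $X\le t$. With $\sigma=\sqrt{k/n}$, define for $0<t<k$
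$$\check F(t)=\max_{a\le t}\min_{b\ge t}\frac{\widetilde F(a)+\dots+\widetilde F(b)}{b-a+1},\qquad \hat F(t)=(1-\sigma)\min\{\check F(t),1\}+\frac{\sigma t}{k}.$$
Put $\hat F(0)=0$, $\hat F(k)=1$, $\hat q_j=\hat F(j)-\hat F(j-1)$ and $\omega_h=\min\{1,k\hat q(h)/|h|\}$.

In both cases, $\hat p_{j|h}=\hat q_j/\hat q(h)$, $j\in h$, is the conditional law predicted by the null hypothesis.

*Step 2: checking the answers to Qu1.* Take $n$ respondents. Let $N_h$ of them state $h$, and put $\hat w_h=N_h/n$. For a probability vector $x$ on $\mathcal U$, define
$$V(x)=\max\Big\{\sum_hx_hy_h:\ 0\le y_h\le1,\ \ \sum_{h\ni j}\frac{x_hy_h}{\hat q(h)}\le1\ \text{ for all }j\Big\}. \tag{4}$$
This is the largest part of $x$ that a noninformative mechanism can produce from $\hat q$. Also put
$$L_h=\Big\lceil\frac{(1+N_h)m}{n\omega_h}\Big\rceil .$$

*Step 3: comparing respondents with the same interval.* Take a Poisson number of respondents with mean $n$. Assign each respondent who states $h$ uniformly at random to one of $L_h$ groups reserved for $h$.

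In the independent case, $t$ is again uniform. In the adaptive case, each group $g$ first draws its own uniformly distributed question $t_g$. Each member is then asked $t_g$ with probability $1/2$, and a fresh uniform question otherwise.

A respondent with interval $h$ and question $t$ yields a vector $\zeta\in\mathbb R^k$ with coordinates
$$\zeta_j=\sqrt J\,\frac{\mathbb 1\{X=j\}-\hat p_{j|h}}{(\hat p_{j|h}+1/k)^{1/2}},\quad j\in h\cap S_t\qquad\text{(block)},$$
$$\zeta_t=\sqrt{k|h|}\,\Big(\mathbb 1\{X\le t\}-\sum_{j\in h,\,j\le t}\hat p_{j|h}\Big)\qquad\text{(threshold)}.$$
All other coordinates are zero. The *residual* is $\xi=\zeta$ in the adaptive case and $\xi=\sqrt J\zeta$ in the independent case. The uniform 3-split design uses the residual (8) in the Appendix instead.

Let $T=\sum\langle\xi^{(i)},\xi^{(i')}\rangle$, where the sum is over ordered pairs of distinct respondents in the same group. The test rejects if
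$$V(\hat w)<1-\varepsilon/8\qquad\text{or}\qquad T>\tau:=10^{-7}\,n^2\varepsilon^2/k^2 .$$

**Remark 3** Fitting a null law first and then allowing for the error of the fit follows Acharya et al. (2015). Dividing frequent intervals into groups adapts a device of Diakonikolas and Kane (2016). The factor $\omega_h$ reduces the influence of intervals of low probability, on which threshold questions estimate the conditional law poorly.

## 5 Comparison of the designs

It is natural to compare testing with two estimation problems. One is estimating $q$ with no assumption on the mechanism. The other is estimating the whole law $P(h,j)=w_{h|j}q_j$. The following bounds are obtained by standard arguments.

**Proposition 1** *Let $k\ge k_0$, $0<\varepsilon\le\varepsilon_0$ and $2\le s\le k$. Let $u=k^3$ for $s=2$ and $u=k\lceil k/(s-2)\rceil$ for $s\ge3$.*

(i) *Under an independent $s$-split design, $Cu/\varepsilon^2$ respondents suffice to estimate $q$ with expected $\ell_1$ error at most $\varepsilon$ for every $P$.*

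(ii) *The smallest sample size for estimating $P$ with this accuracy has order $k^2u/\varepsilon^2$, for adaptive as well as for independent $s$-split designs.*

**Table 1** Order of the sample size for fixed $\varepsilon$

| Task and design | $s=2$ | $s=3$ | All-split |
|---|---|---|---|
| Estimating $q$ (sufficient) | $k^3$ | $k^2$ | $k$ |
| Testing, best adaptive design | $k^3$ | $k^2$ | $k^{5/3}$ |
| Testing, best independent design | $k^{7/2}$ | $k^{5/2}$ | $k^{5/3}$ |
| Testing, uniform design | $k^{7/2}$ | $k^{7/2}/\log k$ | $k^{5/3}$ |
| Estimating $P$, best design | $k^5$ | $k^4$ | $k^3$ |

Table 1 shows that the uniform 2-split design has the best order among independent 2-split designs. A third bracket gains only a factor $\log k$ under uniform splitting, whereas it gains a factor $k$ when the middle bracket is a single cell. With two or three brackets, giving the same question to respondents who state the same interval gains a further factor $\sqrt k$. For fixed $\varepsilon$, the best 3-split design is then within a factor of order $k^{1/3}$ of observing $X$ exactly.

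Since $u\le k\sqrt v$ in every case of (3), an $\varepsilon$-test always needs at least $cu/\varepsilon^2$ respondents. In this worst-case sense, checking the assumption behind Turnbull's estimator is never cheaper, up to a constant factor, than estimating $q$ without it.

## 6 Concluding comments

We have determined how well a follow-up question with $s$ brackets can detect informative self-selection. For this purpose, most of the loss in the uniform 3-split design comes from how the brackets are placed, and much less from there being only three.

The results concern tests with power against all alternatives. The hardest alternatives vary from cell to cell and from interval to interval. Systematic behaviour, such as a common tendency to place the true value in the right half of the interval, may be much easier to detect. We have not optimized the constants, and practical use of the test would require a separate calibration.

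## Appendix

### Upper bounds

For $h$ with $w_h>0$, write $\Delta_j=p_{j|h}-\hat p_{j|h}$ and $e_h=\frac12\sum_{j\in h}|\Delta_j|\le1$. Intervals with $w_h=0$ play no role. Put
$$\chi_h=\sum_{j\in h}\frac{\Delta_j^2}{\hat p_{j|h}}\quad\text{(block)},\qquad \chi_h=|h|\sum_{t\in h}\Big(\sum_{j\in h,\,j\le t}\Delta_j\Big)^2\quad\text{(threshold)}.$$
The choice of $n$ gives
$$n\ge\frac{C_0u}{\varepsilon^2},\qquad n^2m\ge\frac{C_0^2k^4v}{\varepsilon^4},\qquad nm\ge\frac{C_0k^2u}{\varepsilon^2}. \tag{5}$$
The first inequality uses $u\le k\sqrt v$. The second uses the first term of $\Phi$ if $m=k^2$, and the second term otherwise. The third is the same as the first if $m=k^2$. If $m=n<k^2$, block questions are in use, so $u\le v$, and the third follows from $n^2\ge C_0^2k^2v/\varepsilon^4$.

We shall also use the standard bounds $\mathrm E(1+Y)^{-1}\le1/((N+1)r)$ for $Y\sim\mathrm{Bin}(N,r)$ and $\mathrm E(1+Y)^{-1}\le1/\lambda$ for $Y\sim\mathrm{Poisson}(\lambda)$.

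**Lemma 1** (i) *For every $P$, $\mathrm E\|\hat q-q\|_1\le C\sqrt{u/n}$, and $\omega_h\ge m/n$ for all $h$.*

(ii) *If $P\in\mathcal N$, then $\mathrm E\sum_hw_h\omega_h\chi_h\le Cu/n$.*

*Proof of Lemma 1* For block questions we use the calculation of Kamath et al. (2015) for the add-one estimator. The $M_j$ are independent Poisson variables with means $nq_j/J$. Fix $h$ with $q(h)>0$ and put $r_j=q_j/q(h)$. Given $M(h)$, the count $M_j$ is $\mathrm{Bin}(M(h),r_j)$. Hence
$$\mathrm E\sum_{j\in h}\frac{(r_j-\hat p_{j|h})^2}{\hat p_{j|h}}=\mathrm E\Big[(|h|+M(h))\sum_{j\in h}\frac{r_j^2}{1+M_j}\Big]-1\le\mathrm E\frac{|h|}{1+M(h)}\le\frac{|h|J}{nq(h)}.$$
Taking $h=\{1,\dots,k\}$ and applying the Cauchy–Schwarz inequality gives (i). Under (1) we have $r_j=p_{j|h}$ and $w_h=c_hq(h)$, so (ii) follows from (2).

For threshold questions, let $F(t)=\mathrm P(X\le t)$. The errors $\widetilde F(t)-F(t)$ are independent and centred, with variances at most $\sigma^2$. Since $F$ is monotone, $|\check F(t)-F(t)|$ is at most the largest absolute average of these errors over an interval that starts or ends at $t$. We apply Doob's inequality to the lengths in $[2^i,2^{i+1})$ and sum over $i$. This gives $\mathrm E(\check F(t)-F(t))^2\le C\sigma^2$, and the same bound follows for $\hat F$.

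Thus $\mathrm E\|\hat q-q\|_1\le Ck\sigma=C\sqrt{u/n}$. Since $\check F$ is nondecreasing and nonnegative, $\hat q_j\ge\sigma/k$. As $n\ge k^3$, we get $\omega_h\ge\sigma\ge k^2/n$, which completes (i).

Now let $P\in\mathcal N$. For $t\in h$, put $a=q(h\cap\{1,\dots,t\})$ and $b=q(h)$, and define $\hat a,\hat b$ in the same way from $\hat q$. Then
$$\Big|\frac ab-\frac{\hat a}{\hat b}\Big|\le\frac{|a-\hat a|+|b-\hat b|}{\max(b,\hat b)},\qquad w_h\omega_h|h|\le kc_h\,b\,\hat b.$$
Therefore $\mathrm E\,w_h\omega_h\chi_h\le Ckc_h|h|\sigma^2$, and (2) gives (ii). □

**Lemma 2** *Fix the outcome of Step 1.*

(i) *For every $P$, $d_{\rm TV}(P,\mathcal N)\le\sum_hw_he_h+1-V(w)$.*

(ii) *If $P\in\mathcal N$, then $V(w)\ge1-\frac12\|\hat q-q\|_1$.*

(iii) $\mathrm E|V(\hat w)-V(w)|\le C\sqrt{k/n}$.

*Proof of Lemma 2* (i) Let $y$ be optimal in (4) for $x=w$. Start from $c'_h=w_hy_h/\hat q(h)$, and increase $c'_h$ on the one-cell intervals until $\sum_{h\ni j}c'_h=1$ for all $j$. The law $c'_h\hat q_j$ belongs to $\mathcal N$. Both this law and the law $w_h\hat p_{j|h}$ dominate the measure $w_hy_h\hat p_{j|h}$, which has mass $V(w)$. Their total variation distance is therefore at most $1-V(w)$. The second law is at distance $\sum_hw_he_h$ from $P$.

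(ii) Choose $y$ with $w_hy_h=c_h\min\{q(h),\hat q(h)\}$. It is feasible by (1). Its value is at least $\sum_hc_h\sum_{j\in h}\min(q_j,\hat q_j)=\sum_j\min(q_j,\hat q_j)$.

(iii) Multiply the $j$-th constraint in (4) by $\hat q_j$. Linear programming duality gives
$$V(x)=\min_{b\in[0,\infty)^k}\Big\{\sum_jb_j\hat q_j+\sum_hx_hf_b(h)\Big\},\qquad f_b(h)=\Big(1-\sum_{j\in h}b_j\hat p_{j|h}\Big)_+ .$$
Hence $|V(\hat w)-V(w)|\le\sup_b|\sum_h(\hat w_h-w_h)f_b(h)|$. The functions $f_b$ take values in $[0,1]$, and they are positive parts of members of a vector space of dimension at most $k+1$. They thus form a VC-subgraph class of index at most $k+3$. For a $[0,1]$-valued class of index $D$, the expected supremum of the deviations of sample means from their expectations is at most $C\sqrt{D/n}$ (van der Vaart and Wellner 1996, Lemmas 2.6.15 and 2.6.18, Theorems 2.6.7 and 2.14.1). □

Consider a group $g$ reserved for $h$. Given Steps 1 and 2, and given $t_g$ in the adaptive case, its residuals are i.i.d. Let $\mu_g=\mathrm E\xi$ and $R_g=\mathrm E\xi\xi^\top$ denote their conditional moments. We write $\|\cdot\|$ for the Euclidean norm.

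**Lemma 3** *In every case of (3), $\operatorname{tr}R_g^2\le Cv(1+\|\mu_g\|^2)$. Moreover, there are numbers $\rho_h\ge0$, determined by $P$ and Step 1, such that $e_h^2\le\rho_h^2\le4\chi_h$ and the following hold.*

(i) *For the independent and uniform designs, $\|\mu_g\|^2=\rho_h^2$.*

(ii) *For the adaptive design, the average of $\|\mu_g\|^2$ over $t_g$ is at most $\rho_h^2$. There are numbers $r_{ht}\ge0$ with $J^{-1}\sum_tr_{ht}=\rho_h^2$ such that*
$$\|\mu_g\|^2\ge\frac{\rho_h^2}{4J}+\frac{r_{ht_g}}4. \tag{6}$$

*Proof of Lemma 3* We first treat all cases except the uniform 3-split design. Put
$$r_{ht}=\|\mathrm E(\zeta\mid h,t)\|^2,\qquad R_{ht}=\mathrm E(\zeta\zeta^\top\mid h,t),\qquad \rho_h^2=J^{-1}\sum_tr_{ht}.$$
We claim that $e_h^2\le\rho_h^2\le\chi_h$ and
$$\operatorname{tr}R_{ht}^2\le8v_0(1+r_{ht}). \tag{7}$$

For threshold questions, $\rho_h^2=\chi_h$ and $e_h\le\sum_{t\in h}|\sum_{j\le t}\Delta_j|\le\rho_h$. Since $\|\zeta\|^2\le k^2$, (7) holds.

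For block questions, put $\pi_j=\hat p_{j|h}+1/k$. Then $\rho_h^2=\sum_j\Delta_j^2/\pi_j$, which lies between $e_h^2$ and $\chi_h$ because $\pi(h)\le2$. The covariance matrix $\Sigma$ of $\zeta$ given $(h,t)$ is dominated by the diagonal matrix with entries $Jp_{j|h}/\pi_j$, $j\in h\cap S_t$. Using $J(s-2)\le2k$ and $\pi_j\ge1/k$, we get
$$\operatorname{tr}\Sigma^2\le2J^2\sum_{j\in h\cap S_t}\big(1+\Delta_j^2/\pi_j^2\big)\le4kJ+2kJr_{ht}.$$
Also $r_{ht}\le2kJ$ and $\operatorname{tr}R_{ht}^2\le2\operatorname{tr}\Sigma^2+2r_{ht}^2$. This proves (7).

Different questions use disjoint sets of coordinates. In the independent case it follows that $\|\mu_g\|^2=\rho_h^2$ and $\operatorname{tr}R_g^2=\sum_t\operatorname{tr}R_{ht}^2\le8Jv_0(1+\rho_h^2)$. In the adaptive case, question $t$ has probability $\delta_t=1/(2J)+\frac12\mathbb 1\{t=t_g\}$, so
$$\|\mu_g\|^2=\sum_t\delta_t^2r_{ht},\qquad\operatorname{tr}R_g^2=\sum_t\delta_t^2\operatorname{tr}R_{ht}^2 .$$
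The assertions follow from (7), from $\sum_t\delta_t^2\le1$, and from $\delta_t^2\ge1/(4J^2)+\frac14\mathbb 1\{t=t_g\}$.

Now consider the uniform 3-split design. Write $\ell=|h|$, and write $p,\hat p$ for the two conditional laws on $h$. If $\ell=1$, take $\xi=0$. Otherwise let $D=\lceil\ell/4\rceil$ and $\eta=\sum_{d\le D}1/d\ge c\log\ell$. For $j\in h$ and $d\le D$, let $A_{jd}$ be the interval of $d$ cells that starts at $j$ and extends towards the farther end of $h$, with ties broken to the right.

Every interval $A\subset h$ of at most $D$ cells is a bracket with some probability $\delta(A)\ge\ell^{-2}$. Put $\psi(\emptyset)=0$ and
$$\psi(A)=\mathbb 1\{A\text{ is a bracket}\}\,\frac{\mathbb 1\{X\in A\}-\hat p(A)}{\delta(A)}.$$
Then $\mathrm E\psi(A)=\Delta(A)$ and $\mathrm E\psi(A)^2\le\ell^2(p+\hat p)(A)$.

Define a symmetric matrix on $h$, with row sums at most one, by
$$\Theta_{ij}=\frac{\mathbb 1\{|i-j|<D\}}{2\eta(1+|i-j|)},\qquad\text{and let}\qquad\pi=\sum_{l\ge0}(\Theta/2)^l(\hat p+\mathbf 1/\ell).$$
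Coordinatewise, $\pi\ge\hat p+\mathbf 1/\ell$ and $\Theta\pi\le2\pi$. Also $\pi(h)\le4$. The residual is
$$\xi_j=\frac1{\eta\sqrt{\pi_j}}\sum_{d=1}^D\frac{\psi(A_{jd})-\psi(A_{jd}\setminus\{j\})}{d},\qquad j\in h. \tag{8}$$
Its mean has coordinates $\Delta_j/\sqrt{\pi_j}$. Thus $\rho_h^2:=\|\mu_g\|^2=\sum_j\Delta_j^2/\pi_j$ satisfies $e_h^2\le\rho_h^2\le\ell\sum_j\Delta_j^2\le4\chi_h$.

For given $j$, at most one of the sets $A_{jd}$ and at most one of the sets $A_{jd}\setminus\{j\}$ is a bracket. Since $\sum_{d\ge a}d^{-2}\le2/a$,
$$\mathrm E\xi_j^2\le\frac{4\ell^2}{\eta^2\pi_j}\sum_{d\le D}\frac{(p+\hat p)(A_{jd})}{d^2}\le\frac{16\ell^2}{\eta}\,\frac{(\Theta(p+\hat p))_j}{\pi_j}\le\frac{16\ell^2}{\eta}\Big(4+\frac{(\Theta|\Delta|)_j}{\pi_j}\Big).$$
By the Cauchy–Schwarz inequality, $(\Theta|\Delta|)_j^2\le2\pi_j\sum_i\Theta_{ji}\Delta_i^2/\pi_i$. Hence $\sum_j(\Theta|\Delta|)_j^2/\pi_j^2\le2\ell\rho_h^2$.

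Finally, $\xi_j\neq0$ only if $j$ is an end cell of a bracket, and there are at most six such cells. So $R_g$ is dominated by six times its diagonal, and
$$\operatorname{tr}R_g^2\le36\sum_j(\mathrm E\xi_j^2)^2\le C\,\frac{\ell^5}{\log^2\ell}(1+\rho_h^2)\le Cv(1+\rho_h^2).\qquad\square$$

*Proof of the upper bounds in Theorems 1–3* Given Steps 1 and 2, the group sizes are independent Poisson variables with means $\lambda_g=nw_h/L_h$. Averaging over Step 2 gives $\mathrm E L_h^{-1}\le\omega_h/(mw_h)$. Thus, given Step 1,
$$\mathrm E\sum_{g\text{ reserved for }h}\lambda_g^2\le n^2w_h\omega_h/m. \tag{9}$$

*Concentration of $T$.* Condition on Steps 1 and 2 and on all $t_g$. Put
$$\Lambda=\sum_g\lambda_g^2\|\mu_g\|^2,\qquad W=\sum_g\lambda_g^2\operatorname{tr}R_g^2.$$
The factorial moments of the Poisson law give $\mathrm ET=\Lambda$ and
$$\operatorname{Var}T=2W+4\sum_g\lambda_g^3\mu_g^\top R_g\mu_g\le2W+4\Lambda\sqrt W.$$
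By (9), $\sum_g\lambda_g^2\le100n^2/m$ with probability at least $0.99$. On this event, Lemma 3 and the second inequality of (5) give
$$W\le Cv(n^2/m+\Lambda)\le CC_0^{-2}(\tau^2+\tau\Lambda).$$
For large $C_0$, Chebyshev's inequality now shows that
$$|T-\Lambda|\le(\tau+\Lambda)/4 \tag{10}$$
with probability at least $0.98$. When (10) holds, $\Lambda\le\tau/2$ implies $T<\tau$, and $\Lambda\ge2\tau$ implies $T>\tau$. By Lemma 2(iii) and (5), we also have $|V(\hat w)-V(w)|\le\varepsilon/16$ with probability at least $0.99$.

*The null hypothesis.* By Lemmas 1(i) and 2(ii), $V(w)\ge1-\varepsilon/16$ with probability at least $0.99$. By (9), Lemmas 3 and 1(ii), and (5),
$$\mathrm E\Lambda\le Cnu/m\le C\tau/C_0.$$
So $\Lambda\le\tau/2$ with probability at least $0.99$. The test rejects with probability at most $0.05$.

*The alternative.* Let $d_{\rm TV}(P,\mathcal N)\ge\varepsilon$, and condition on Step 1. If $V(w)<1-\varepsilon/4$, the test rejects with probability at least $0.99$. Otherwise, let $y$ be optimal in (4) for $x=w$. Lemma 2(i) gives $\sum_hw_he_h\ge3\varepsilon/4$, and hence $\sum_hw_hy_he_h\ge\varepsilon/2$. For a group $g$ reserved for $h$, put $y_g=y_h$ and $x_g=\lambda_g^2\rho_h^2$. Then
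$$\sum_gy_g\sqrt{x_g}\ge n\varepsilon/2. \tag{11}$$

We have $1/\omega_h\le1+|h|/(k\hat q(h))$. Summing the constraints in (4) over $j$ therefore shows that $\sum_hw_hy_h/\omega_h\le2$. Since $\omega_h\ge m/n$,
$$\mathrm E\sum_gy_g=\sum_hy_h\mathrm EL_h\le\sum_hy_h(2+mw_h/\omega_h)\le4k^2.$$
With probability at least $0.99$ we thus have $\sum_gy_g^2\le400k^2$. Assume this from now on.

For the independent and uniform designs, (11) gives $\Lambda=\sum_gx_g\ge n^2\varepsilon^2/(1600k^2)\ge2\tau$.

For the adaptive design, (6) gives
$$\Lambda\ge\frac1{4J}\sum_gx_g+\frac14\sum_gY_g,\qquad Y_g=\lambda_g^2r_{ht_g}.$$
The $Y_g$ are independent, with $\mathrm EY_g=x_g$ and $0\le Y_g\le Jx_g$. If $\sum_gx_g\ge8J\tau$, then $\Lambda\ge2\tau$.

Suppose that $\sum_gx_g<8J\tau$, and put $B=\sum_g\min(x_g,8\tau/J)$. At most $JB/(8\tau)$ groups have $x_g>8\tau/J$. Apply the Cauchy–Schwarz inequality in (11) separately to these groups and to the rest:
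$$n\varepsilon/2\le\Big(\frac{JB}{8\tau}\cdot8J\tau\Big)^{1/2}+20k\sqrt B\le21k\sqrt B.$$
Hence $B\ge3200\tau$. By concavity, $\mathrm E\min(Y_g,8\tau)\ge\min(x_g,8\tau/J)$. So $\sum_g\min(Y_g,8\tau)$ has mean at least $3200\tau$, and its variance is at most $8\tau$ times its mean. It exceeds half its mean with probability at least $0.99$, and then again $\Lambda\ge2\tau$.

In all cases, the test rejects with probability at least $0.95$. The expected number of respondents is $3n$. Stopping after $300n$ respondents changes each error probability by at most $0.01$. We obtain an $\varepsilon$-test with a fixed sample size at most $C\Phi(v)$. □

### Lower bounds

Let $K=\lfloor k/6\rfloor\ge400$. Call $\mathcal C=\{K+1,\dots,5K\}$ the *core*. Let $\mathcal U_0$ consist of the $K^2$ intervals $\{l,\dots,r\}$ with $1\le l\le K$ and $5K<r\le6K$; each of them contains the core. Divide the cells $2K+1,\dots,4K$ into $K$ pairs of neighbours.

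Let $p^0$ be the uniform law on $\mathcal C$, and let $0<\gamma\le1/2$. For a set $I$ of pairs and $z\in\{-1,1\}^I$, define $p^z$ by giving the two cells of pair $i\in I$ the masses $(1+\gamma z_i)/(4K)$ and $(1-\gamma z_i)/(4K)$. Elsewhere $p^z=p^0$.

For a bracket $A$ meeting the core, $p^z(A)/p^0(A)=1+\langle z,\phi_A\rangle$. Here $\phi_A$ has the entry $\pm\gamma/|A\cap\mathcal C|$ at each of the at most two pairs of which $A$ contains exactly one cell, and is zero elsewhere. Given a partition, put
$$\kappa_i=\frac1{2K}\Big(\frac1{|A\cap\mathcal C|}+\frac1{|A'\cap\mathcal C|}\Big)$$
if the cells of pair $i$ lie in different brackets $A$ and $A'$, and put $\kappa_i=0$ otherwise. For every vector $b$,
$$\sum_Ap^0(A)\phi_A=0,\qquad\sum_Ap^0(A)\langle b,\phi_A\rangle^2\le\gamma^2\sum_i\kappa_ib_i^2. \tag{12}$$

**Lemma 4** *For any design in one of the cases of (3), there are numbers $\alpha,\beta$ with $1/(\alpha\beta)\asymp v$ and $\beta\le\min(7,k\alpha)$, and sets $I_h$ of at least $K/2$ pairs, with the following property. For a respondent who states $h\in\mathcal U_0$, the conditional means $\bar\kappa_i$ of $\kappa_i$, given all answers to Qu1 and the earlier interviews, satisfy*
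$$\max_{i\in I_h}\bar\kappa_i\le\alpha,\qquad\sum_i\bar\kappa_i\le\beta.$$

*Proof of Lemma 4* We always have $\kappa_i\le1/K$, and at most $s-1$ pairs are separated. If $s=2$ and a pair is separated, both brackets contain at least $K$ core cells, so $\kappa_i\le1/K^2$. For adaptive designs, let $I_h$ contain all pairs. Take $(\alpha,\beta)=(1/K,s/K)$ for $s\ge3$, and $\alpha=\beta=1/K^2$ for $s=2$.

For independent designs, the $\bar\kappa_i$ depend only on $h$. Keep the same $\beta$, and let $I_h$ consist of the $\lceil K/2\rceil$ pairs with the smallest $\bar\kappa_i$. Then $\alpha=2\beta/K$ works.

In the uniform 3-split design, an outer bracket that contains exactly one cell of a pair has at least $K$ core cells. A middle bracket of length $d$ with this property has at least $\min(K,d)$ core cells. Each value of $d$ has probability at most $2/(|h|-1)\le1/(2K)$. So we may take $\beta=C(\log k)/K^2$, and again $\alpha=2\beta/K$. □

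**Lemma 5** *Condition on all answers to Qu1. Suppose that $N$ respondents state $h\in\mathcal U_0$, and that their values are drawn from $p^0$, independently of each other and of everything else. Let $A_1,\dots,A_N$ be the brackets they select. Put*
$$Z_l(z)=\prod_{i\le l}\big(1+\langle z,\phi_{A_i}\rangle\big),\qquad\bar Z_l=\mathrm E_zZ_l(z),$$
*where $z$ is uniform on $\{-1,1\}^{I_h}$. Then, whatever the law of the other respondents' values,*
$$\mathrm E\bar Z_N=1,\qquad\mathrm E(\bar Z_N-1)^2\le\gamma^4\alpha\beta\,N(N-1)e^{\gamma^2\beta N}.$$

*Proof of Lemma 5* By (12) and Lemma 4, each $Z_l(z)$ is a martingale with mean one, and $\mathrm EZ_l(z)^2\le(1+\gamma^2\beta)^l$. The increments of the martingale $\bar Z_l$ are
$$\bar Z_{l+1}-\bar Z_l=\langle b_l,\phi_{A_{l+1}}\rangle,\qquad b_l=\mathrm E_z[zZ_l(z)].$$
The coordinates of $z$ are centred and orthonormal, so Bessel's inequality gives $\|b_l\|^2\le\mathrm E_z(Z_l(z)-1)^2$. Using (12) and Lemma 4 again,
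$$\mathrm E(\bar Z_{l+1}-\bar Z_l)^2\le\gamma^2\alpha\big((1+\gamma^2\beta)^l-1\big)\le\gamma^4\alpha\beta\,l\,e^{\gamma^2\beta N}.$$
Summing over $l<N$ completes the proof. □

*Proof of the lower bounds in Theorems 1–3* Suppose that an $\varepsilon$-test exists with $n$ respondents, where $n$ is now arbitrary. Put $\gamma=2560\varepsilon\le1/2$ and $\lambda=500n/K^2$.

*Two priors.* If $\lambda\ge1/4$, call every $h\in\mathcal U_0$ *active*. If $\lambda<1/4$, let each $h$ independently be *inactive* with probability $\lambda$, and active otherwise. Put $\lambda_h=\lambda$ for active $h$ and $\lambda_h=1$ for inactive $h$. Let $w$ be the probability vector on $\mathcal U_0$ proportional to $(\lambda_h)$.

Under the first prior, $p_{\cdot|h}=p^0$ for all $h$. This law belongs to $\mathcal N$: take $q=p^0$ and $c_h=w_h$ on $\mathcal U_0$, and complete the sums in (1) with one-cell intervals outside the core.

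Under the second prior, each active $h$ has $p_{\cdot|h}=p^{z_h}$, where the $z_h$ are independent and uniform on $\{-1,1\}^{I_h}$. Inactive intervals keep $p^0$.

Draw a Poisson number of respondents with mean $\sum_h\lambda_h\ge500n$. Apply the design to the first $n$, and leave any further intervals unsplit. Apply the test if there are at least $n$ respondents, and accept otherwise. Let $\Pi_0$ and $\Pi_1$ be the laws of the data under the two priors.

*The second prior is far from $\mathcal N$.* By the inequalities of Markov and Chebyshev, the following hold together with probability at least $0.9$:

- there are at least $n$ respondents;
- at least half of the intervals are active;
- $\sum_h\lambda_h\le40K^2\lambda$;
- $\sum_i|\sum_hz_{hi}|\le50K^2\le K^3/8$, where the inner sum is over active $h$ with $i\in I_h$.

Assume these events, and let $P'\in\mathcal N$. For pair $i=\{j,j+1\}$, the differences $P'(h,j)-P'(h,j+1)=c'_h(q'_j-q'_{j+1})$, $h\in\mathcal U_0$, are all nonnegative or all nonpositive. For active $h$ with $i\in I_h$, the corresponding difference for $P$ is $\gamma z_{hi}w_h/(2K)$, and $w_h\ge1/(40K^2)$.

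There are at least $K^3/4$ such combinations $(h,i)$. By the last event in the list, at least $K^3/16$ of them have the sign opposite to that of $P'$. Each contributes at least $\gamma/(80K^3)$ to $\|P-P'\|_1$. Hence $d_{\rm TV}(P,\mathcal N)\ge\gamma/2560=\varepsilon$.

The rejection probability is thus at least $0.6$ under $\Pi_1$ and at most $1/3$ under $\Pi_0$. By Pinsker's inequality, the Kullback–Leibler divergence satisfies
$$\mathrm{KL}(\Pi_1\|\Pi_0)\ge1/8. \tag{13}$$

*Bounding the divergence.* The answers to Qu1 have the same law under both priors, and we condition on them. The counts $N_h$ are independent Poisson variables given $(\lambda_h)$. After conditioning, the intervals are therefore still independently active, with probabilities $a_h$ that depend only on $N_h$.

The probabilities with which questions are chosen cancel from the likelihood ratio. Thus
$$\frac{d\Pi_1}{d\Pi_0}=\prod_hG_h,\qquad G_h=1+a_h(\bar Z^{(h)}-1),$$
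where $\bar Z^{(h)}$ is the variable $\bar Z_{N_h}$ of Lemma 5 for the interval $h$.

Let $\Pi^{(h)}$ be the law under which interval $h$ has $p^0$ and all other intervals follow the second prior. Then $d\Pi_1/d\Pi^{(h)}=G_h$, and Lemma 5 applies under $\Pi^{(h)}$. Using $\log x\le x-1$, we obtain
$$\mathrm E_{\Pi_1}\log G_h\le\mathrm E_{\Pi^{(h)}}G_h^2-1\le a_h^2\,\gamma^4\alpha\beta\,f(N_h),\qquad f(N)=N(N-1)e^{\gamma^2\beta N}. \tag{14}$$

We claim that
$$\Xi:=K^2\lambda^2\min(1,\lambda)\,\gamma^4\alpha\beta\ge c. \tag{15}$$
Note that $\gamma^2\beta\le2$. If $\lambda\gamma^2\beta>1$, then $\lambda>1/2$, and so $\Xi\ge K^2\alpha/(2\beta)\ge K^2/(2k)\ge1$.

Suppose that $\lambda\gamma^2\beta\le1$. For $N\sim\mathrm{Poisson}(\lambda)$,
$$\mathrm Ef(N)=\lambda^2e^{2\gamma^2\beta}\exp\{\lambda(e^{\gamma^2\beta}-1)\}\le C\lambda^2 .$$
Hence $\mathrm E[a_hf(N_h)]=\mathrm E[\mathbb 1\{h\text{ active}\}f(N_h)]\le C\lambda^2$. If $\lambda<1/4$ and $N_h\ge2$, Bayes' formula gives
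$$a_h\le\frac{\lambda^{N_h}}{\lambda e^{-1}}\le e\lambda.$$
Since $f(0)=f(1)=0$, it follows for both ranges of $\lambda$ that $\mathrm E[a_h^2f(N_h)]\le C\lambda^2\min(1,\lambda)$. Averaging (14) over the answers to Qu1 and summing over $h$ gives $\mathrm{KL}(\Pi_1\|\Pi_0)\le C\Xi$. Together with (13), this proves (15).

By (15), both $K^2\lambda^2\gamma^4\alpha\beta$ and $K^2\lambda^3\gamma^4\alpha\beta$ are at least $c$. Since $n=K^2\lambda/500$ and $1/(\alpha\beta)\asymp v$, we conclude that $n\ge c\Phi(v)$. □

*Proof of Proposition 1* Ask each of $n$ respondents a question with uniformly distributed $t$.

With block questions, estimate $P(h,j)$ by $J/n$ times the number of respondents with $H=h$ and $X=j\in S_t$. This estimator is unbiased, with variance at most $JP(h,j)/n$. Its sum over $h$ estimates $q_j$ with variance at most $Jq_j/n$.

With threshold questions, estimate $\mathrm P(H=h,X\le t)$ and $\mathrm P(X\le t)$ in the same way. The variances are at most $kw_h/n$ and $k/n$. Then take differences in $t$.

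In both cases, the Cauchy–Schwarz inequality bounds the expected $\ell_1$ errors by $2\sqrt{u/n}$ for $q$ and by $2k\sqrt{u/n}$ for $P$. This proves (i) and the upper bound in (ii).

For the lower bound, take any adaptive design, with $\beta$ as in Lemma 4, and put $\gamma=16\varepsilon$. Let $w$ be uniform on $\mathcal U_0$, and let $p_{\cdot|h}=p^{z_h}$ with all pairs perturbed. There are $K^3$ signs $z_{hi}$. By (12) and $p^z\ge p^0/2$, reversing $z_{hi}$ changes the law of the answer of a respondent who states $h$ by at most $8\gamma^2\kappa_i$ in chi-square divergence. By the chain rule, the Kullback–Leibler divergences from the law of the data to its $K^3$ neighbours sum to at most $8n\gamma^2\beta$.

If $n\le K^3/(16\gamma^2\beta)$, Pinsker's inequality shows that the average total variation distance between neighbours is at most $1/2$. By Assouad's argument (Tsybakov 2009, Sect. 2.7), every estimator then gets at least $K^3/4$ signs wrong on average under the uniform prior. Given an estimator $\hat P$, estimate $z_{hi}$ by the sign of $\hat P(h,j)-\hat P(h,j+1)$, where $i=\{j,j+1\}$. Each wrong sign contributes at least $\gamma/(2K^3)$ to $\|\hat P-P\|_1$. The maximal risk is therefore at least $\gamma/8>\varepsilon$. Since $K^3/\beta\asymp k^2u$, this proves (ii). □
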